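# A Randomized Model Selection Test With Uniform Higher-Order Accuracy and the Optimal Detection Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We test whether two parametric likelihoods of fixed dimension are equally close, in Kullback–Leibler distance, to the distribution of an iid sample. The models may be nested, overlapping, or nonnested, and both may be misspecified. We assume well-separated interior pseudo-true values with nonsingular Hessians, log-likelihoods of smoothness $p>2$, and $p$ bounded moments for their derivatives and for the normalized log-likelihood ratio. We construct a randomized statistic whose null distribution is uniformly within $Cn^{1-p/2}(\ln n)^C$ of the standard normal. The test is consistent whenever the difference in distances is of larger order than $\sigma/\sqrt n+1/n$, where $\sigma^2$ is the variance of the log-likelihood ratio. It has the local power of the full-sample likelihood ratio test when $n\sigma^2\to\infty$. A normal location example shows that this detection rate cannot be improved, and that no statistic with this local power improves the accuracy by more than the logarithmic factor. The constants are large, so the contribution is theoretical.

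**KEYWORDS:** Higher-order accuracy; Similar tests; Uniform size control; Vuong test

## 1. Introduction

The test of Vuong (1989) compares two models through the difference $d$ of their Kullback–Leibler (KL) distances from the truth. Its statistic is asymptotically normal when the log-likelihood ratio has positive variance $\sigma^2$. The approximation fails at and near distributions where the two best-fitting densities coincide.

Schennach and Wilhelm (2017, hereafter SW) restore normality by giving alternate observations an extra weight $\varepsilon_n$. Their main result (Theorems 1 and 2) is that the resulting test has asymptotic size $\alpha$, uniformly, with a standard normal critical value. The weight trades accuracy against power. For overlapping models, the leading term of their bound on the size distortion is $\varepsilon_n^{-1}n^{-1/2}\ln\ln n$, while their Theorem 3 gives trivial power when $d=o(\varepsilon_n/\sqrt n)$. With their recommended weight these orders are $n^{-1/3}$ and $n^{-2/3}$, up to iterated logarithms. No admissible weight detects $d=O(n^{-3/4})$.

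Several other uniformly valid tests are available. Shi (2015) uses a simulated least favorable critical value, which can be conservative. Hsu and Shi (2017) obtain normality by adding independent noise. Liao and Shi (2020) obtain exact asymptotic size, and power against some alternatives closer than $n^{-1/2}$, for semi- and nonparametric models. In the degenerate case their normal limit comes from a growing number of parameters, as does that of Hahn et al. (2026) for panels. To our knowledge, none of these tests comes with a uniform rate for its size error. The usual route to higher-order accuracy, through Edgeworth expansions and the bootstrap (Beran 1988; Hall 1992), relies on nondegeneracy and on Cramér's condition.

In this article we show that, as far as rates are concerned, accuracy need not be traded against power. Under the regularity conditions of Sections 3 and 5, with smoothness and moments of order $p>2$, one randomized statistic has three properties.

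1. Its null distribution is uniformly within $Cn^{1-p/2}(\ln n)^C$ of $N(0,1)$. Up to logarithms, the error is $n^{-1}$ for $p=4$ and $n^{-2}$ for $p=6$. The data may be discrete, and $\sigma$ may vanish or tend to zero at any rate.
2. It detects every alternative with $|d|\gg\sigma/\sqrt n+1/n$. At this boundary it already selects the better model with more than the nominal probability.
3. It is asymptotically equivalent to the full-sample likelihood ratio statistic when $n\sigma^2\to\infty$.

We also prove corresponding lower bounds in a normal location example.

The construction draws on several known ideas. Wijsman (1958) builds similar tests in exponential families by making the power function, minus the level, a multiple of the polynomial that defines the null. Leave-one-out sums play this role under moment restrictions (Hoeffding 1977; see Zhu and Duchi 2026 for recent work on tests of a mean). Exactly similar tests for one singular hypothesis, a zero product of two normal means, are due to van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021). Our expansion of $d$ around a pilot estimate is in the spirit of Robins et al. (2008), and our multiplier solves the equation of Stein (1972). Puchkin and Ulyanov (2021) use a different randomization to speed up convergence of null distributions. The main new step here is to show that a suitable leave-several-out average is a distribution function with overwhelming probability, uniformly across the degenerate region.

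All proofs are given in the supplementary materials at the end of the article.

## 2. Setup

Let $X_1,\dots,X_n$ be iid with distribution $P$. Models A and B have densities $f_A(x;\theta_A)$ and $f_B(x;\theta_B)$. For $\theta=(\theta_A,\theta_B)\in\Theta:=\Theta_A\times\Theta_B$, put
$$\Lambda(x;\theta):=\ln f_A(x;\theta_A)-\ln f_B(x;\theta_B).$$
Let $\theta^*=\theta^*(P)$ collect the two pseudo-true values, and define
$$\Lambda^*:=\Lambda(\cdot\,;\theta^*),\qquad d(P):=E_P\Lambda^*(X),\qquad \sigma^2(P):=\operatorname{var}_P\Lambda^*(X).$$
The null hypothesis is $d=0$. Model A is better if $d>0$, and model B is better if $d<0$. We measure the signal by
$$\Delta_n(P):=nd(P)/\nu,\qquad \nu:=1+\sqrt n\,\sigma(P).$$
Throughout, $L:=\ln n$, and $\Phi$, $\phi$, and $z_\alpha$ are the standard normal distribution function, density, and $\alpha$-quantile. Arrays carry the Euclidean norm.

## 3. The Test Statistic

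Fix $p>2$ and let $J:=\lceil p\rceil-1\ge2$. The statistic depends on $p$ only through $J$.

**Assumption 1.** The sets $\Theta_A$ and $\Theta_B$ are compact and convex, and the log-densities are $J$ times continuously differentiable in the parameters. There is a function $D$ such that, for all $x,\theta,\theta'$ and $1\le j\le J$,
$$\|\nabla^j\Lambda(x;\theta)\|\le D(x),\qquad \|\nabla^J\Lambda(x;\theta)-\nabla^J\Lambda(x;\theta')\|\le D(x)\|\theta-\theta'\|^{p-J}.$$

We build the statistic in three steps.

*Step 1: a polynomial approximation to $d$.* Reserve the last $m:=\lceil n/L\rceil$ observations as a pilot sample, and let $N:=n-m$. Let $\tilde\theta$ collect the two pilot maximum likelihood estimators. Let $\tilde\mu_j$ and $\tilde V$ be the pilot averages of $\nabla^j\Lambda$ and $\nabla\Lambda\nabla\Lambda'$ at $\tilde\theta$. If $\tilde\mu_1\neq0$, or $\tilde\mu_2$ is singular, or $N\le J$, set $T_n:=0$.

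Otherwise, for a collection $\xi=(\xi_1,\dots,\xi_J)$ of symmetric arrays, consider
$$\mathcal T_\xi(\tau):=\sum_{j=1}^J\frac1{j!}(\tilde\mu_j+\xi_j)[\tau,\dots,\tau].$$
By the implicit function theorem, for small $\xi$ this polynomial has a unique stationary point $\tau(\xi)$ near zero, which is analytic in $\xi$. Let $\Psi$ be the Taylor polynomial of degree $J$ of $\xi\mapsto\mathcal T_\xi(\tau(\xi))$ at zero. Its lowest-order term is $-\frac12\xi_1'\tilde\mu_2^{-1}\xi_1$, and this is the only term if $J=2$.

Put $q:=\{1+\operatorname{tr}[(\tilde\mu_2^{-1}\tilde V)^2]\}^{1/2}$ and $K:=-\tilde\mu_2^{-1}/q$. For $i,l\le N$, define
$$Y_i:=\Lambda(X_i;\tilde\theta)/q,\qquad Z_i:=N^{-1/2}\big(\nabla^j\Lambda(X_i;\tilde\theta)-\tilde\mu_j\big)_{j=1}^J,\qquad Q_{il}:=s_i'Ks_l,$$
where $s_i$ is the first block of $Z_i$. Write
$$F(h_0,h):=h_0+\frac Nq\Psi(h/\sqrt N)=h_0+\sum_{j=2}^JF_j[h,\dots,h]$$
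with symmetric multilinear forms $F_j$, so that $F_2[Z_i,Z_l]=Q_{il}/2$. For a tuple $I=(i_1,\dots,i_J)$ of distinct indices in $\{1,\dots,N\}$, let
$$f(I):=NY_{i_1}+\sum_{j=2}^JN^jF_j[Z_{i_1},\dots,Z_{i_j}].$$
Given the pilot, $f(I)$ is unbiased for $F(NEY_1,NEZ_1)$, which approximates $Nd/q$.

*Step 2: a preliminary $t$-ratio.* Define
$$y:=\sum_iY_i+\frac12\sum_{i\ne l}Q_{il},\qquad v_i:=Y_i+\sum_lQ_{il},$$
$$S:=(1+\|v\|^4+y^2)^{1/4},\qquad t:=\frac yS,\qquad \lambda:=\frac{300}S+\frac1L.\tag{1}$$
A superscript $(I)$ means that the indices in $I$ are deleted from these sums and from $v$. The pilot quantities, $N$, and $L$ stay unchanged.

*Step 3: calibration.* For $u,\rho\in[0,1]$ and $\lambda>0$, let
$$c(u,\rho,\lambda):=1+2\sum_{j\ge1}e^{-j\lambda}\cos(\pi ju)\cos(\pi j\rho),$$
$$g(\rho,t,\lambda):=\frac1{\phi(t)}\int_0^{\Phi(t)}\!\!\int_0^\rho\{c(u,r,\lambda)-1\}\,dr\,du .$$
With the average taken over all tuples $I$, define
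$$\Pi(\rho):=\rho-\operatorname*{ave}_I\ f(I)\,\frac{g(\rho,t^{(I)},\lambda^{(I)})}{S^{(I)}}.\tag{2}$$
Then $\Pi(0)=0$ and $\Pi(1)=1$. Check whether
$$0<\Pi'(\rho)\le2c(\Phi(t),\rho,\lambda)\quad\text{for all }\rho\in[0,1].\tag{3}$$
With $U$ uniform on $(0,1)$ and independent of the data, our statistic is
$$T_n:=\begin{cases}\Phi^{-1}(\Pi^{-1}(U))&\text{if (3) holds,}\\ t&\text{otherwise.}\end{cases}$$

The reason for this definition is that, given the pilot, the two factors in each term of (2) are independent. Hence, conditionally on the pilot,
$$E\,\Pi(\rho)=\rho-F(NEY_1,NEZ_1)\;E\!\left[\frac{g(\rho,t^{(I)},\lambda^{(I)})}{S^{(I)}}\right].\tag{4}$$
When (3) holds, $\Pi$ is the distribution function of $\Phi(T_n)$ given the data. Under the null the factor $F$ is nearly zero, so $\Phi(T_n)$ is nearly uniform. This argument uses no central limit theorem, which is why its accuracy is not limited to $n^{-1/2}$. The work lies in proving that (3) holds with high probability.

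## 4. The Model Selection Test

At nominal level $\alpha$, select model A if $T_n>z_{1-\alpha/2}$ and model B if $T_n<-z_{1-\alpha/2}$. Otherwise select neither. The one-sided test of $d\le0$ rejects when $T_n>z_{1-\alpha}$. The user need not know whether the models overlap.

**Remark 1.** The constant 300 in (1) comes from crude inequalities, and (2) has $O(n^J)$ terms. The randomization is negligible only when $\lambda$ is small, which requires very large samples. We do not claim that the test outperforms existing ones at moderate sample sizes.

## 5. Large Sample Properties of the Test

### 5.1. Uniformity

**Definition 1.** Fix $M<\infty$ and a function $\epsilon:(0,\infty)\to(0,\infty)$. Let $\mathcal P$ be the set of distributions $P$ satisfying the following conditions.

(i) The ball of radius $1/M$ around $\theta^*$ lies in $\Theta$. For $k=A,B$ and $\|\theta_k-\theta_k^*\|\ge r>0$, we have $E_P[\ln f_k(X;\theta_k^*)-\ln f_k(X;\theta_k)]\ge\epsilon(r)$.

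(ii) The matrix $H:=E_P\nabla^2\Lambda(X;\theta^*)$ satisfies $\|H^{-1}\|\le M$.

(iii) $E_PD^p\le M$, $E_P|\Lambda^*|^2\le M$, and $E_P|\Lambda^*|^p\le M(E_P|\Lambda^*|^2)^{p/2}$.

Let $\mathcal P_0:=\{P\in\mathcal P:d(P)=0\}$.

**Theorem 1.** Suppose Assumption 1 holds. There is a constant $C$, depending only on $p$, $M$, $\epsilon(\cdot)$, and $\Theta$, such that for all $n\ge3$,
$$\sup_{P\in\mathcal P_0}\ \sup_{z\in\mathbb R}\ |P(T_n\le z)-\Phi(z)|\le Cn^{1-p/2}(\ln n)^C.$$
Moreover, for each fixed $z$ and all sufficiently large $n$,
$$\sup_{P\in\mathcal P:\,d(P)\le0}P(T_n>z)\le1-\Phi(z)+Cn^{1-p/2}(\ln n)^C.$$
The same bound holds with $(-T_n,-d)$ in place of $(T_n,d)$.

**Remark 2.** For $p=2+\delta$, the last inequality in (iii) is condition (3) of SW. Neither class of distributions contains the other. We additionally require convex parameter sets, Hölder continuity of the highest derivative, and $p$ moments of the derivative envelope where SW require one. We also state identification through the likelihood rather than the score. On the other hand, we need neither moments of the individual log-likelihoods nor lower bounds on any variance.

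### 5.2. Local Power

**Theorem 2.** Suppose Assumption 1 holds, let $P_n\in\mathcal P$, and write $\Delta_n=\Delta_n(P_n)$.

(i) If $\Delta_n\to\pm\infty$, then $T_n\to_p\pm\infty$.

(ii) If $\liminf\Delta_n>0$, then $\liminf P_n(T_n>z)>1-\Phi(z)$ for every $z$. The same holds for $(-T_n,-\Delta_n)$.

(iii) If $n\sigma^2(P_n)\to\infty$ and $\Delta_n\to\delta\in\mathbb R$, then
$$T_n=\frac1{\sqrt n\,\sigma(P_n)}\sum_{i=1}^n\Lambda^*(X_i)+o_p(1)\to_dN(\delta,1).$$

The expansion in (iii) is that of Vuong's statistic in the nondegenerate case. To compare with SW, take $d\asymp\sigma^2\asymp n^{-0.9}$, which occurs in the example of the next section. Our test selects the better model with probability tending to one. The rejection probability of their test tends to $\alpha$ for every admissible weight.

## 6. Limits to Accuracy and Power

Consider the models $N((\theta_A,0),I_2)$ and $N((0,\theta_B),I_2)$, which also appear in SW's Example 1, with $\Theta_A=\Theta_B=[-3,3]$. Assumption 1 holds with $D(x)=\|x\|+5$. Define $\mathcal P$ with $\epsilon(r)=r^2/2$ and with $M$ sufficiently large, depending on $p$.

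**Theorem 3.** In this example the following statements hold, with randomized procedures allowed.

(i) Let $T_n'$ be any sequence of statistics. Suppose that, for some $c_0>0$ and every $\delta$, $T_n'\to_dN(c_0\delta,1)$ under $N((1+\delta/\sqrt n,1),I_2)$. Then, for every $z$,
$$\liminf_{n\to\infty}\ n^{p/2-1}\sup_{P\in\mathcal P_0}|P(T_n'\le z)-\Phi(z)|>0.$$

(ii) Consider any tests of asymptotic level $\alpha\in(0,1)$ uniformly over $\mathcal P_0$, and let $P_n=N(\mu_n,I_2)$ with $\|\mu_n\|\le2$. The upper limit of their power against $P_n$ is at most $\alpha$ if $\Delta_n\to0$, and is less than one if $\Delta_n$ is bounded. It is at most $\Phi(z_\alpha+|\delta|)$ if $n\sigma^2\to\infty$ and $\Delta_n\to\delta$.

By Theorem 2(iii), $T_n$ satisfies the hypothesis of (i). Thus the exponent in Theorem 1 is sharp among statistics with a nontrivial normal shift under root-$n$ alternatives. We do not know whether the logarithmic factor is needed. Part (ii) shows that the detection rate in Theorem 2 is sharp, and that the one-sided test attains the power envelope in this example when $n\sigma^2\to\infty$.

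## 7. Extensions

The proofs of Theorems 1 and 2 do not use the fact that $f_A$ and $f_B$ integrate to one. They therefore apply to any two M-estimation criteria that satisfy the same conditions.

In particular, let $T_n(d_0)$ be computed with $\Lambda-d_0$ in place of $\Lambda$. Applying Theorem 1 at $d_0=d(P)$ shows that the set $\{d_0:|T_n(d_0)|\le z_{1-\alpha/2}\}$ has coverage $1-\alpha+O(n^{1-p/2}(\ln n)^C)$. This holds uniformly over those $P\in\mathcal P$ with $E_P|\Lambda^*-d|^p\le M\sigma^p$. We do not claim that the set is an interval or that it yields a quantile-unbiased estimator. See Bei and Navjeevan (2026) for impossibility results on such estimators.

## Supplementary Materials: Proofs

### A.1. Two Analytic Lemmas

Let $\gamma:=\partial_\rho g$, $\gamma_1:=\lambda\partial_\lambda\gamma$, and $\gamma_2:=\lambda^2\partial_\lambda^2\gamma$. Primes on these functions denote derivatives in $t$. With $c=c(\Phi(t),\rho,\lambda)$, differentiation gives Stein's equation
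$$\gamma'=t\gamma+c-1.\tag{5}$$

**Lemma 1.**

(i) For $0<\rho<1$, $g$ is positive, decreasing in $\lambda$, and at most $1.26$.

(ii) The function $c(u,\cdot,\lambda)$ is a probability density bounded below by $\tanh(\lambda/2)$. It gives mass at most $\lambda/(2r)$ to $\{\rho:|\rho-u|\ge r\}$.

(iii) The absolute values of $\gamma,\ \gamma',\ t\gamma',\ \gamma'',\ \gamma_1,\ \gamma_1',\ \gamma_2$ are at most $c/\lambda$ times $10,\ 8,\ 6,\ 18,\ 10,\ 10,\ 20$, respectively.

(iv) The function $\gamma$ and each of its partial derivatives in $(t,\lambda)$ are bounded by polynomials in $|t|$ and $1/\lambda$, uniformly in $\rho$.

*Proof.* We have $c(u,\rho,\lambda)=\frac12\{\varpi(\pi(u-\rho))+\varpi(\pi(u+\rho))\}$, where $\varpi$ is the Poisson kernel
$$\varpi(x)=\frac{\sinh\lambda}{\cosh\lambda-\cos x}=2\sum_{j\in\mathbb Z}k(x+2\pi j),\qquad k(x):=\frac\lambda{\lambda^2+x^2}.$$
Both $\varpi$ and $c$ lie between $\tanh(\lambda/2)$ and $\coth(\lambda/2)$. Also, $c$ integrates to one in each of $u$ and $\rho$.

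(i) With $u=\Phi(t)$,
$$\phi(t)g=2\sum_{j\ge1}e^{-j\lambda}\frac{\sin(\pi ju)\sin(\pi j\rho)}{(\pi j)^2}.$$
The second derivative in $\lambda$ is $\{\varpi(\pi(u-\rho))-\varpi(\pi(u+\rho))\}/(2\pi^2)>0$. A strictly convex function that vanishes at infinity is positive and decreasing. Next, the inner integral in the definition of $g$ lies in $[-1,1]$ and integrates to zero over $u\in[0,1]$. Hence $g\le\min(u,1-u)/\phi(t)\le\sqrt{\pi/2}<1.26$.

(ii) The series in $k$ shows that $c(u,\cdot,\lambda)$ is the density of a Cauchy variable with center $u$ and scale $\lambda/\pi$, folded into $[0,1]$ by reflections. Folding does not increase the distance from $u$. The mass in question is therefore at most $2\lambda/(\pi^2r)$.

(iii) The range of $c$ and the inequality $|k'|\le k/\lambda$ give
$$|c-1|\le2c/\lambda,\qquad|\partial_uc|\le\pi c/\lambda.$$
For $r\ge0$, the identity $x^2-(x+r)^2=r^2-2r(x+r)$ gives
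$$|k(x+r)-k(x)|\le k(x)\{r+r^2k(x+r)\}/\lambda.$$
Integrate over $0\le r\le\pi(1-u)$, use $\int k=\pi$, and sum the series. Since $\pi(\pi+\frac12)<11.5$,
$$\int_u^1|c(u',\rho,\lambda)-c(u,\rho,\lambda)|\,du'\le11.5(1-u)^2c/\lambda.\tag{6}$$

Now put $b:=\coth\lambda-\varpi$, so that $|b|\le1/\sinh\lambda$. Differentiation gives $\partial_\lambda\varpi=b\varpi$ and $\partial_\lambda^2\varpi=(2b^2-\sinh^{-2}\lambda-b\coth\lambda)\varpi$. Consequently
$$\lambda|\partial_\lambda c|\le\chi c,\qquad\lambda^2|\partial^2_\lambda c|\le2\chi c,\qquad\chi:=\frac{(\lambda/2)^2}{\sinh^2(\lambda/2)}\le\min\Big(1,\frac{\sqrt3}\lambda\Big).\tag{7}$$

Because $c(1-u,1-\rho,\lambda)=c(u,\rho,\lambda)$, we may assume $t\ge0$. Let $\bar u:=1-\Phi(t)\le\frac12$ and $\mathfrak m:=\bar u/\phi(t)$. The standard bounds on Mills' ratio give $\mathfrak m\le1.26$, $0\le1-t\mathfrak m\le(1+t^2)^{-1}$, and $t\bar u\le0.4$. Since $\gamma=-\phi(t)^{-1}\int_u^1(c-1)$, equations (5) and (6) yield
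$$\gamma=-\mathfrak m(c-1)-R,\qquad\gamma'=(1-t\mathfrak m)(c-1)-tR,\qquad|R|\le11.5\,\mathfrak m\bar u\,c/\lambda.$$
This proves the first three bounds. The fourth follows from $\gamma''=\gamma+t\gamma'+\phi(t)\partial_uc$. By (6) and (7), both $|\gamma_1|$ and $|\gamma_2|/2$ are at most $\mathfrak m(\sqrt3+11.5\bar u)c/\lambda$. Together with $\gamma_1'=t\gamma_1+\lambda\partial_\lambda c$, this proves the last three.

(iv) By the cosine series, $c-1$ and its derivatives are bounded by polynomials in $1/\lambda$. Each $\partial_\lambda^j(c-1)$ integrates to zero in $u$, so $|\partial^j_\lambda\gamma|\le1.26\sup_u|\partial_\lambda^j(c-1)|$. Derivatives in $t$ follow by induction from (5). ∎

**Lemma 2.** Let $Q$ be symmetric with $\operatorname{tr}Q^2\le1$. Put $y(w):=y+v'w+\frac12w'Qw$ and $v(w):=v+Qw$. Define $S(w)$, $t(w)$, and $\lambda(w)$ from these by (1), and let $\Gamma(w):=\gamma(\rho,t(w),\lambda(w))/S(w)$. Then, at $w=0$,
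$$\mathcal L\Gamma:=y\Gamma-v'\nabla\Gamma+\tfrac12\operatorname{tr}(Q\nabla^2\Gamma)\quad\text{satisfies}\quad|1-\mathcal L\Gamma-c|\le0.92\,c.$$

*Proof.* Note that $S\ge1$, $\|v\|\le S$, and $|t|\le S$. Let $\ell:=\ln S$, $e:=\nabla\ell$, and $b:=\nabla t$. Direct differentiation gives
$$e=\frac{\|v\|^2Qv+yv/2}{S^4},\qquad b=\frac vS-te=\Big(1-\frac{y^2}{2S^4}\Big)\frac vS-\frac{y\|v\|^2Qv}{S^5},$$
$$\nabla^2\ell=\frac{2Qvv'Q+\|v\|^2Q^2+vv'/2+yQ/2}{S^4}-4ee',\qquad\nabla^2t=\frac{Q-ve'-ev'}S+t(ee'-\nabla^2\ell).$$
It follows that
$$\|e\|^2\le\frac5{4S^2},\qquad\|b\|\le\frac32,\qquad|\operatorname{tr}(Q\nabla^2\ell)|\le\frac9{S^2},\qquad|\operatorname{tr}(Q\nabla^2t)|\le13.5,$$
$$|S-v'b|\le\frac{1+y^2}{S^3}+|t\,v'e|\le1+\frac{17}8|t|.$$

Regard $\Gamma$ as a function of $(t,\ell)$, and put $\vartheta:=300/(S\lambda)\le1$. Then
$$S\Gamma_t=\gamma',\quad S\Gamma_{tt}=\gamma'',\quad S\Gamma_\ell=-\gamma-\vartheta\gamma_1,\quad S\Gamma_{t\ell}=-\gamma'-\vartheta\gamma_1',\quad S\Gamma_{\ell\ell}=\gamma+3\vartheta\gamma_1+\vartheta^2\gamma_2.$$
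By (5), $y\Gamma=1-c+S\Gamma_t$. The chain rule therefore gives
$$\mathcal L\Gamma-(1-c)=\{S-v'b+\tfrac12\operatorname{tr}(Q\nabla^2t)\}\Gamma_t+\{\tfrac12\operatorname{tr}(Q\nabla^2\ell)-v'e\}\Gamma_\ell+\tfrac12b'Qb\,\Gamma_{tt}+b'Qe\,\Gamma_{t\ell}+\tfrac12e'Qe\,\Gamma_{\ell\ell}.$$
Hence $S|1-\mathcal L\Gamma-c|$ is at most
$$6.25|\gamma|+9.5|\gamma'|+\tfrac{17}8|t\gamma'|+\tfrac98|\gamma''|+7.5|\gamma_1|+1.7|\gamma_1'|+\tfrac58|\gamma_2|.$$
By Lemma 1(iii), this is at most $276c/\lambda$. Since $S\lambda\ge300$, the result follows. ∎

### A.2. Truncation and the Pilot Sample

Let $a\ge3$ be a constant, to be fixed in Lemma 4. All statements below are for large $n$ and are uniform over $P\in\mathcal P$. We write $x\lesssim x'$ if $|x|\le CL^Cx'$ with an exponent $C$ that does not depend on $a$. An event is *overwhelming* if its complement has probability at most $Ce^{-c_0L^2}$. Here and below, $c_0$ denotes a positive constant.

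Let $\|\cdot\|_r$ be the $L^r(P)$ norm. Put $\bar D:=1+D+|\Lambda^*|/\|\Lambda^*\|_2$, with $0/0:=0$, so that $\|\bar D\|_p\le C$. Let $P^\circ$ be $P$ conditioned on $\{\bar D\le\sqrt nL^{-a}\}$. We write $E$ and $E^\circ$ for expectations under $P$ and $P^\circ$. The quantities $\theta^*$, $d$, and $\sigma$ always refer to $P$.

By Markov's inequality, the excluded event has probability $\varrho\le Cr_n/n$, where
$$r_n:=n^{1-p/2}L^{ap}.$$
The laws of the sample under $P$ and $P^\circ$ thus differ by at most $Cr_n$ in total variation. Hölder's inequality gives $|E^\circ\psi-E\psi|\le4\|\psi\|_r\varrho^{1-1/r}$ for $r>1$. Taking $r=p$ and $r=p/2$,
$$|E^\circ\psi-E\psi|\le Cr_n/\sqrt n\ \text{ if }|\psi|\le\bar D,\qquad|E^\circ\psi-E\psi|\le n^{-c_0}\ \text{ if }|\psi|\le\bar D^2.\tag{8}$$

Let $\mathbb P$ denote the average over either subsample. Each has at least $n/L$ observations. Under $P^\circ$, Bernstein's inequality and (8) show that, for each fixed $\psi$, with overwhelming probability
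$$|\mathbb P\psi-E\psi|\le2L^2/\sqrt n\ \text{ if }|\psi|\le\bar D,\qquad|\mathbb P\psi-E\psi|\le2/L\ \text{ if }|\psi|\le\bar D^2.\tag{9}$$
In the second case we used that both the supremum and the variance of $\psi$ are at most $CnL^{-2a}$. For the main sample, $\psi$ may depend on the pilot.

Let $\tau^*:=\theta^*-\tilde\theta$ and $V:=E[\nabla\Lambda\nabla\Lambda'](X;\theta^*)$. Let $\mu_j:=E\nabla^j\Lambda(X;\tilde\theta)$, with $\tilde\theta$ held fixed.

**Lemma 3.** There is an event $\mathcal A$, determined by the pilot and overwhelming under $P^\circ$, on which
$$\tilde\mu_1=0,\qquad\|\tilde\mu_2-H\|\le n^{-c_0},\qquad\|\tilde V-V\|\le C/L,\qquad\|\tilde\mu\|+q\le C,$$
$$\|\tau^*\|+\|\mu-\tilde\mu\|\lesssim n^{-1/2},\qquad\|F_j\|\le CN^{1-j/2},\qquad d-E\Lambda(X;\tilde\theta)-\Psi(\mu-\tilde\mu)\lesssim n^{-p/2}.$$

*Proof.* Apply (9) to $\bar D^2$, and to the coordinates of $\nabla^j\Lambda(\cdot\,;\theta)$, $1\le j\le J$, on a net of $\Theta$ with mesh $n^{-1/(p-J)}$. The net has polynomial size. With Assumption 1, we obtain an overwhelming event on which
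$$\sup_\theta\|(\mathbb P-E)\nabla^j\Lambda(\cdot\,;\theta)\|\lesssim n^{-1/2},\qquad1\le j\le J.$$
This bounds $\mu-\tilde\mu$.

Integrating the case $j=1$ along segments shows that each pilot log-likelihood, centered at $\theta_k^*$, is uniformly within $o(1)$ of its expectation. Definition 1(i) then gives $\tau^*=o(1)$. Hence $\tilde\theta$ is interior, $\tilde\mu_1=0$, and $\|\mu_1\|\lesssim n^{-1/2}$.

The expected Hessian is Hölder continuous with exponent $\min(1,p-2)$, and $E\nabla\Lambda(X;\theta^*)=0$. Thus $\mu_1=-(H+o(1))\tau^*$, which gives the bounds on $\tau^*$ and $\tilde\mu_2-H$. The bound on $\tilde V$ follows from (9) at $\theta^*$ and from $\|\nabla\Lambda(x;\tilde\theta)-\nabla\Lambda(x;\theta^*)\|\le D(x)\|\tau^*\|$.

The pair $(\tilde\mu,\tilde\mu_2^{-1})$ now lies in a fixed compact set. The neighborhoods and derivative bounds in the implicit function theorem are therefore uniform, and this bounds the $F_j$. For $\xi=\mu-\tilde\mu$, Taylor's theorem gives
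$$d-E\Lambda(X;\tilde\theta)=\mathcal T_\xi(\tau^*)+O(\|\tau^*\|^p),\qquad\nabla\mathcal T_\xi(\tau^*)=O(\|\tau^*\|^{p-1}).$$
Hence $\tau(\xi)-\tau^*=O(\|\tau^*\|^{p-1})$, and so $\mathcal T_\xi(\tau^*)=\mathcal T_\xi(\tau(\xi))+O(\|\tau^*\|^{2p-2})$. Finally, $\mathcal T_\xi(\tau(\xi))=\Psi(\xi)+O(\|\xi\|^{J+1})$. Both $2p-2$ and $J+1$ are at least $p$. ∎

### A.3. The Leave-Out Average

**Lemma 4.** Suppose $|\Delta_n(P)|\le L$, and condition on a pilot in $\mathcal A$. If $a$ is large enough, then with overwhelming $P^\circ$-probability (3) holds and $\nu\lesssim S^{(I)}$ for every $I$.

*Proof.* *Step 1: bounds on the sample.* The condition on $\Delta_n$ gives $\|\Lambda^*\|_2\le\sigma+|d|\le2\nu/\sqrt n$. Therefore
$$Y_i\lesssim\nu\bar D(X_i)/\sqrt n,\qquad\|Z_i\|\le C\bar D(X_i)/\sqrt n.\tag{10}$$
Lemma 3 gives $\|NEZ_1\|\lesssim1$ and $NEY_1\lesssim\nu$. By (9), the following bounds hold with overwhelming probability:
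$$\sum Y_i\lesssim\nu,\qquad\sum Y_i^2\lesssim\nu^2,\qquad\Big\|\sum Z_i\Big\|+\sum\|Z_i\|^2\lesssim1,$$
$$\sum\bar D(X_i)^2\le Cn,\qquad\sum\Lambda^*(X_i)^2\ge n\sigma^2/4,\qquad\sum s_is_i'=V+O(1/L).$$
The last of these implies $q^2\operatorname{tr}Q^2=q^2-1+o(1)$, so $\operatorname{tr}Q^2\le1$.

Let $s_+:=\sum s_i$, so that $v_i=Y_i+s_i'Ks_+$. Then $qv_i-\Lambda^*(X_i)\lesssim\bar D(X_i)/\sqrt n$, and hence $q\|v\|\ge\sqrt n\sigma/2-CL^C$. Since $S\ge\max(1,\|v\|)$, we get $\nu\lesssim S$. For $\zeta_i:=(Y_i/S,Z_i)$, we conclude that
$$\max_i\|\zeta_i\|\lesssim L^{-a},\qquad\Big\|\sum\zeta_i\Big\|+\sum\|\zeta_i\|^2\lesssim1,\qquad t\lesssim1.\tag{11}$$
The rest of the proof is deterministic and uniform in $\rho$.

*Step 2: the effect of deleting observations.* Hold the full-sample sums fixed. Let $(\eta_l,\beta_l)$ stand for $(Y_{i_l}/S,s_{i_l})$, and let $\beta:=\sum_{l\le J}\beta_l$. Then
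$$y^{(I)}=y-S\sum_l\eta_l-s_+'K\beta+\tfrac12\beta'K\beta+\tfrac12\sum_l\beta_l'K\beta_l,$$
$$\|v^{(I)}\|^2=\sum_{i\le N}(v_i-s_i'K\beta)^2-\sum_l\{S\eta_l+\beta_l'K(s_+-\beta)\}^2.\tag{12}$$
These formulas define a smooth function $\mathcal G$ of $J$ vector arguments such that
$$\mathcal G(\zeta_{i_1},\dots,\zeta_{i_J})=\gamma(\rho,t^{(I)},\lambda^{(I)})/S^{(I)}.$$

By (11), the quantities $y^{(I)}/S$, $\|v^{(I)}\|^2/S^2$, and $(S^{(I)}/S)^4$ are polynomials of bounded degree in these arguments, with coefficients $\lesssim1$. The last equals one at the origin. For large $a$, it therefore lies in $[\frac12,2]$ on the region where every argument has norm at most $\max_i\|\zeta_i\|$. In particular, $\nu\lesssim S^{(I)}$. Since $\lambda^{(I)}\ge1/L$, Lemma 1(iv) shows that $S\mathcal G$ and its derivatives up to order $J+1$ are $\lesssim1$ on that region.

Decompose $\mathcal G=\sum_{\mathcal E\subseteq\{1,\dots,J\}}\mathcal G_{\mathcal E}$ into mixed differences:
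$$\mathcal G_{\mathcal E}:=\int_{[0,1]^{\mathcal E}}\Big(\prod_{l\in\mathcal E}\partial_{x_l}\Big)\mathcal G(x_1\zeta_{i_1},\dots,x_J\zeta_{i_J})\,dx,\qquad x_l:=0\text{ for }l\notin\mathcal E.$$
The term $\mathcal G_{\mathcal E}$ depends only on the indices $i_l$ with $l\in\mathcal E$, and
$$\mathcal G_{\mathcal E}\lesssim S^{-1}\prod_{l\in\mathcal E}\|\zeta_{i_l}\|.\tag{13}$$
Replacing the integrand by its value at $x=0$ causes an error $\lesssim L^{-a}$ times the right side of (13).

In each line of (12), the $l$th summand of the last sum is divisible by $x_l^2$. These sums therefore do not affect the mixed derivatives at $x=0$. Without them, the two lines equal $y(w)$ and $\|v(w)\|^2$ of Lemma 2, where $w$ has entry $-x_l$ in position $i_l$ and zeros elsewhere. Consequently, up to the errors just described,
$$\mathcal G_\emptyset=\Gamma,\qquad\mathcal G_{\{l\}}\approx-\partial_{i_l}\Gamma,\qquad\mathcal G_{\{1,2\}}\approx\partial_{i_1}\partial_{i_2}\Gamma.\tag{14}$$
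The same identification gives $\partial_i\Gamma\lesssim\|\zeta_i\|$. Placing $\zeta_i$ in two arguments gives $\partial_i^2\Gamma\lesssim\|\zeta_i\|^2$.

*Step 3: averaging.* We have $1-\Pi'(\rho)=\operatorname{ave}_If(I)\mathcal G$. Expand $f$ into monomials. Up to its coefficient and a factor $1+O(1/N)$, a monomial of degree $j$ contributes, for each $\mathcal E$,
$$\sum_{i_1,\dots,i_J\text{ distinct}}\omega_1(i_1)\cdots\omega_J(i_J)\,S\mathcal G_{\mathcal E}.\tag{15}$$
Here $\omega_l(i)$ is a coordinate of $\zeta_i$ for $l\le j$, and $\omega_l(i)=1/N$ for $l>j$. The coefficient is one for $j=1$ and $O(N^{1-j/2}/S)$ for $j\ge2$.

Fix the indices $i_l$ with $l\in\mathcal E$, and sum over the others first. By inclusion and exclusion over coincidences among them, this inner sum is a fixed polynomial in sums of the form $\sum_i\prod_{l\in\mathcal B}\omega_l(i)$. Here $\mathcal B$ is nonempty and at most $J$ values of $i$ are omitted. Each such sum is $\lesssim1$ by (11). Then (13) shows that (15) is
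$$\lesssim\prod_{l\in\mathcal E}\sum_i|\omega_l(i)|\,\|\zeta_i\|.$$
A factor with $l\le j$ is $\lesssim1$, and a factor with $l>j$ is $\lesssim L^{-a}$.

All terms with $j\ge3$ are thus $\lesssim N^{-1/2}$, and all terms with $\mathcal E\not\subseteq\{1,\dots,j\}$ are $\lesssim L^{-a}$. By the same argument, using (14) in the remaining terms causes an error $\lesssim L^{-a}$. Up to an error of this order, $1-\Pi'(\rho)$ therefore equals
$$\sum_iY_i(\Gamma-\partial_i\Gamma)+\frac12\sum_{i\ne l}Q_{il}(\Gamma-\partial_i\Gamma-\partial_l\Gamma+\partial_i\partial_l\Gamma)=\mathcal L\Gamma+\sum_iQ_{ii}\big(\partial_i\Gamma-\tfrac12\partial_i^2\Gamma\big).$$
The last sum is $\lesssim\sum\|\zeta_i\|^3\lesssim L^{-a}$. Lemma 2 now gives
$$|\Pi'(\rho)-c|\le0.92\,c+CL^{C-a}.$$
Since $c\ge\tanh(1/(2L))\ge1/(3L)$ and the exponent $C$ does not depend on $a$, condition (3) holds for large $a$. ∎

From now on $a$ is fixed.

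**Lemma 5.** Uniformly over $z$ and over $P\in\mathcal P$ with $|\Delta_n(P)|\le L$,
$$P(T_n\le z)=\Phi(z)-\Delta_n(P)W_n(P,z)+O(n^{1-p/2}L^C),$$
where, with $I=(1,\dots,J)$,
$$W_n(P,z):=\frac Nn\,E^\circ\!\left[1_{\mathcal A}\,\frac{\nu\,g(\Phi(z),t^{(I)},\lambda^{(I)})}{qS^{(I)}}\right]\ge0.$$

*Proof.* Replacing $P$ by $P^\circ$ changes the probability by $O(r_n)$. Condition on a pilot in $\mathcal A$. Under $P^\circ$ we have $|\Pi|\le n^C$, by (10) and Lemma 1(i). Since (3) is overwhelming, the conditional probability of $\{T_n\le z\}$ equals $E^\circ\Pi(\Phi(z))+O(n^Ce^{-c_0L^2})$.

Now apply (4) under $P^\circ$. Lemma 3 gives
$$F(NEY_1,NEZ_1)-Nd/q\lesssim n^{1-p/2}.$$
By (8) and (10), replacing $E$ by $E^\circ$ moves the first argument of $F$ by $\lesssim\nu r_n$ and the second by $O(r_n)$. The gradient of $F$ is $\lesssim1$ between these points. Therefore
$$F(NE^\circ Y_1,NE^\circ Z_1)-Nd/q\lesssim\nu r_n.$$
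The other factor in (4) is $\lesssim1/\nu$. This follows from Lemmas 1(i) and 4, together with $S^{(I)}\ge1$ and $\nu\le C\sqrt n$. Multiplying the two factors and integrating over the pilot completes the proof. ∎

### A.4. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* We first show that, whenever $t$ is defined,
$$|\Phi(T_n)-\Phi(t)|\le\lambda/\min(U,1-U).\tag{16}$$
This is trivial if (3) fails. Otherwise, let $r>0$ be the left side. One of the intervals $[0,\Phi(T_n)]$ and $[\Phi(T_n),1]$ lies at distance at least $r$ from $\Phi(t)$. Its $\Pi$-mass is $U$ or $1-U$, and is at most $\lambda/r$ by (3) and Lemma 1(ii). This proves (16).

Next we expand $y$ and $v$. Under $P_n$, the event $\mathcal A$ has probability tending to one. Let $\mathbb P$ be the main-sample average, and put $\bar s:=\mathbb P\nabla\Lambda(\cdot\,;\tilde\theta)$ and $\hat\tau:=-\tilde\mu_2^{-1}\bar s$. On the segment from $\tilde\theta$ to $\theta^*$ we have $\mathbb P\nabla^2\Lambda=\tilde\mu_2+O_p(n^{-c_0})$. Also $\mathbb P\nabla\Lambda(\cdot\,;\theta^*)=O_p(n^{-1/2})$. Hence $\hat\tau-\tau^*=O_p(n^{-1/2})$. By definition,
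$$qv_i=\Lambda(X_i;\tilde\theta)+\nabla\Lambda(X_i;\tilde\theta)'\hat\tau,\qquad qy=N\{\mathbb P\Lambda(\cdot\,;\tilde\theta)+\bar s'\hat\tau+\tfrac12\hat\tau'\tilde\mu_2\hat\tau\}-\tfrac q2\operatorname{tr}Q.$$
The trace term is $O_p(1)$. The quadratic in braces is stationary at $\hat\tau$, so replacing $\hat\tau$ by $\tau^*$ changes it by $O_p(1/n)$. Taylor's theorem then yields
$$qy=\sum_{i\le N}\Lambda^*(X_i)+O_p(1),\qquad q\|v\|=\Big\{\sum_{i\le N}\Lambda^*(X_i)^2\Big\}^{1/2}+O_p(1),\qquad1\le q=O_p(1).\tag{17}$$
The same argument applies after deleting the first $J$ observations.

(i) By (17), $qy/(nd)\to_p1$, $|y|\to_p\infty$, and $\|v\|=O_p(\nu+\sqrt n|d|)=o_p(|y|)$. Since $S\le1+\|v\|+|y|^{1/2}$, it follows that $t\to_p\pm\infty$. Since $S\ge|t|$, we also have $\lambda\to_p0$. Now apply (16).

(iii) Here $d/\sigma\to0$, so $\Lambda^*/\sigma$ has bounded $p$th moments. The law of large numbers and (17) give $qS/(\sqrt n\sigma)\to_p1$. Hence $\lambda\to_p0$ and
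$$t=\frac1{\sqrt n\sigma}\sum_{i\le N}\Lambda^*(X_i)+o_p(1).$$
Adding the pilot observations to the sum changes this by $O_p(\sqrt{m/n})=o_p(1)$. Lyapunov's central limit theorem gives the limit $N(\delta,1)$. Since $t$ is tight, (16) implies $T_n-t\to_p0$.

(ii) We argue along subsequences. By (i), we may assume that $\Delta_n\to\delta\in(0,\infty)$, and that $\nu$ is either bounded or divergent. In both cases $t^{(I)}$ and $qS^{(I)}/\nu$ are $O_p(1)$. In the first case this follows from (17) and $S^{(I)}\ge1$, and in the second from the proof of (iii). The same is true under $P_n^\circ$, by the total variation bound.

By Lemma 1(i), $g(\Phi(z),t,\lambda^{(I)})\ge g(\Phi(z),t,301)$, which is positive and continuous in $t$. Hence $\liminf W_n(P_n,z)>0$, and Lemma 5 gives the claim. Negative $\Delta_n$ are treated in the same way. ∎

*Proof of Theorem 1.* The first assertion is Lemma 5 with $\Delta_n=0$, after enlarging $C$ to cover small $n$. For the second, Lemma 5 covers $-L\le\Delta_n\le0$, because $W_n\ge0$. By Theorem 2(i), the supremum of $P(T_n>z)$ over $\{P\in\mathcal P:\Delta_n(P)<-L\}$ tends to zero, so it is eventually below $1-\Phi(z)$. The case $d\ge0$ is symmetric. ∎

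### A.5. Proof of Theorem 3

If $P$ has mean $\mu$ with $\|\mu\|\le2$, then
$$\theta^*=\mu,\qquad H=\operatorname{diag}(-1,1),\qquad d=\tfrac12(\mu_1^2-\mu_2^2),\qquad\Lambda^*(X)-d=(\mu_1,-\mu_2)(X-\mu).$$
Thus, for large $M$, the class $\mathcal P$ contains every such $P$ with covariance at least $I_2/2$ and with $E\|X\|^p$ below a given constant. For $P=N(\mu,I_2)$ we have $\sigma=\|\mu\|$.

(i) We use a quantitative form of the contamination argument of Bahadur and Savage (1956). Let $\beta_n(\delta)$ be the probability of $\{T_n'>z\}$ under $N((1+\delta/\sqrt n,1),I_2)$. By sufficiency, $\beta_n$ is the power function of a test based on one $N(\delta,1)$ observation, so $|\beta_n''|\le2$. Pointwise convergence of $\beta_n$ therefore implies $\beta_n'(0)\to c_0\phi(z)=:s>0$.

Put $\kappa:=\max(1,4/s)$, $\varrho_n:=(\kappa\sqrt n)^{-p}$, and $\delta_n:=\kappa n\varrho_n/(1-\varrho_n)$. Then $\delta_n\to0$, and for large $n$
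$$\beta_n(\delta_n)-\beta_n(0)\ge s\delta_n/2\ge2n\varrho_n.$$
Let $P_n'$ give weight $1-\varrho_n$ to $N((1+\delta_n/\sqrt n,1),I_2)$ and weight $\varrho_n$ to the point $(1-\kappa\sqrt n,1)$. Its mean is $(1,1)$ and its covariance is at least $I_2/2$. Its $p$th moment is bounded independently of $\kappa$. Hence $P_n'\in\mathcal P_0$.

By coupling, $|P_n'(T_n'>z)-\beta_n(\delta_n)|\le n\varrho_n$. The two null distributions $P_n'$ and $N((1,1),I_2)$ therefore give probabilities that differ by at least $n\varrho_n=\kappa^{-p}n^{1-p/2}$. One of them differs from $1-\Phi(z)$ by at least half of this amount.

(ii) Let $b_n/\sqrt n$ be the distance from $\mu_n$ to the set $\{|\mu_1|=|\mu_2|\}$. A nearest point has norm at most two, so the normal distribution with that mean lies in $\mathcal P_0$. By the Neyman–Pearson lemma, the power is at most $\Phi(z_\alpha+b_n)+o(1)$.

Elementary geometry gives $n|d|=b_n(n\sigma^2-b_n^2)^{1/2}$ and $2b_n^2\le n\sigma^2$. Consequently
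$$|\Delta_n|\ge\frac{b_n^2}{1+\sqrt2\,b_n}.$$
Thus $b_n\to0$ if $\Delta_n\to0$, and $b_n$ is bounded if $\Delta_n$ is bounded. If $n\sigma^2\to\infty$ and $\Delta_n\to\delta$, the identity for $n|d|$ gives $b_n\to|\delta|$. ∎
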